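# A Short Proof of the Back-door Criterion for Graphical Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the graphical back-door criterion of Eichler and Didelez for interventions in multivariate time series. It consists of three applications of the one-step Markov property on the original graph, followed by one integration. No augmented graph, time-unrolled graph or separation theorem for longer horizons is needed. We also make explicit a convention on null sets, without which the criterion is false.

## 1 INTRODUCTION

Causality in the sense of Granger (1969) concerns prediction, and a good predictor may give a wrong answer about an intervention when some components of a system are hidden. Eichler and Didelez (2007), henceforth ED, showed how to recognise from a Granger-causal graph that the answer is right. Their main result (Theorem 4.11, comprising Lemma 4.10 and Theorem 3.1) is a counterpart of the back-door criterion of Pearl (1995). If the observed components block all back-door paths from $a$ that point into an ancestor of $b$, then adjusting for the observed history gives the effect of $X_a(t)$ on every later $X_b(t+h)$.

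ED add a vertex $\tilde a$ for the intervention and appeal to a separation theorem for noncausality at all horizons (their Theorem 4.8), which they state without proof. A complete argument on these lines must prove that theorem and transfer the Markov property to the enlarged system. It must also deal separately with the edge $\tilde a\to a$, which violates the hypothesis of that theorem whenever $a$ is an ancestor of $b$. Eichler and Didelez (2010) extend the theory to multiple and sequential interventions. We have not had access to its full text, so our comparison is with ED. Later criteria start from other models, such as a causal graph with a vertex for each variable at each time (Assaad et al., 2023) or counting processes (Røysland et al., 2022).

Here we avoid all three steps. The ancestors of $b$ evolve autonomously, so only the hidden ones among them can confound. It is therefore enough to show that $X_a(t)$ is independent of their history, given the other observations up to time $t$. This statement involves neither the intervention nor the horizon, and it follows by applying the Markov property to one suitable set $D$ containing $a$.

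The ingredients have precedents. Section 3 is a response-sufficient reduction of a covariate followed by a treatment-sufficient one, as developed for binary treatments by Guo and Dawid (2010); see also Guo et al. (2015, Theorem 2). The set $D$ is modelled on the c-components of Tian and Pearl (2002) and the districts of Richardson (2003). Our contribution is to combine these ideas directly on the time series graph.

Section 2 fixes the framework. Section 3 reduces identification to two observational independences, and Section 4 derives both from the graph.

## 2 PRELIMINARIES

Let $X=\{X_V(r),r\in\mathbb Z\}$ be a time series with real components indexed by a finite set $V$, and write $\overline X_A(r)=\{X_A(r'),r'\le r\}$ for $A\subseteq V$. ED assume stationarity and mixing, but we use neither. Fix a time $t$, a set $S\subseteq V$ of observed components, and $a,b\in S$, possibly equal. We split $\overline X_V(t)$ into the treatment, the observed covariates and the hidden history:

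$$T=X_a(t),\qquad Z=\big(\overline X_S(t-1),X_{S\setminus\{a\}}(t)\big),\qquad H=\overline X_{V\setminus S}(t).$$

Thus $\overline X_S(t)=(T,Z)$. Conditional expectation given $W$ is denoted by $\mathbb E^W$. Apart from symmetry, we need one rule of conditional independence (Dawid, 1979):

$$W_1\perp\!\!\!\perp (W_2,W_3)\mid W_4\iff W_1\perp\!\!\!\perp W_2\mid W_4\ \text{ and }\ W_1\perp\!\!\!\perp W_3\mid (W_2,W_4).\tag{1}$$

### 2.1 INTERVENTIONS

**Definition 2.1 (Regimes)** The non-random indicator $\sigma=\sigma_a(t)$ indexes distributions of $X$. The value $\emptyset$ gives the observational distribution $\mathbb P_\emptyset$. Any other value is a strategy $s$, under which $T$ is drawn externally from a known distribution $\gamma_s(\cdot\mid\overline X_C(t-1))$ with $C\subseteq S$. That is, $\gamma_s$ is the conditional distribution of $T$ given $(Z,H)$ under $\mathbb P_s$.

This covers the atomic, conditional and random interventions of ED, the first two being point masses. The restriction $C\subseteq S$ is that of their Theorem 3.1. We write $Y\perp\!\!\!\perp\sigma\mid W$ if, for each measurable $f\ge0$, a single function of $W$ is a version of $\mathbb E^Wf(Y)$ in all regimes (Dawid, 2002; Constantinou and Dawid, 2017). The following is Assumption 2.3 of ED.

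**Assumption 2.2 (Intervention)**

(i) $(Z,H)\perp\!\!\!\perp\sigma$;

(ii) $\{X_V(t+j),j\ge1\}\perp\!\!\!\perp\sigma\mid\overline X_V(t)$.

The *average causal effect* at horizon $h\ge1$ is $\mathrm{ACE}_s=\mathbb E_sX_b(t+h)$, which we suppose to exist.

### 2.2 NULL SETS

The components outside a set $A$ are *Granger-noncausal* for $X_A$ if

$$X_A(r+1)\perp\!\!\!\perp\overline X_{V\setminus A}(r)\mid\overline X_A(r)\qquad\text{for all }r.\tag{2}$$

An intervention may produce histories of observational probability zero, so one has to say what a model means by (2). ED leave this implicit. We allow either of the two usual readings.

**Convention 2.3 (Null sets)** Relation (2) is understood in one of the following ways.

(a) *Pointwise.* The same transition kernels $\mathbb P(X_V(r+1)\in\cdot\mid\overline x_V(r))$, $r\ge t$, govern all regimes, and their $A$-marginals are functions of $\overline x_A(r)$ alone.

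(b) *Almost surely, with positivity.* Relation (2) holds under $\mathbb P_\emptyset$, and $\mathbb P_\emptyset(X_V(t)\in\cdot\mid\overline X_V(t-1))$ almost surely has a positive density with respect to a fixed product $\bigotimes_v\nu_v$ of $\sigma$-finite measures.

ED in effect use (a), since they leave the transitions at other times unchanged and read the graph in every regime. Positivity as in (b) is part of condition (P) of Eichler (2012). Example 4.5 shows that the criterion can fail when neither reading applies, and Remark 3.2 gives a result that holds even then.

## 3 IDENTIFICATION OF ACE

**Proposition 3.1 (Reduction)** *Suppose that Assumption 2.2 holds. Let $A\ni b$ satisfy (2) in the sense of Convention 2.3, put $L=\overline X_{A\setminus S}(t)$, and suppose that*

$$T\perp\!\!\!\perp L\mid Z\qquad\text{under }\mathbb P_\emptyset.\tag{3}$$

*Then $X_b(t+h)\perp\!\!\!\perp\sigma\mid\overline X_S(t)$ for all $h\in\mathbb Z$. Moreover, for all $h\ge1$ and all strategies $s$,*

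$$\mathrm{ACE}_s=\mathbb E_\emptyset\,\mathbb E_s^{Z}\,\mathbb E_\emptyset^{\overline X_S(t)}X_b(t+h),\tag{4}$$

*where the innermost term is the version common to all regimes and $\mathbb E_s^Z$ integrates $T$ against $\gamma_s$.*

**Proof:** For $h\le0$, $X_b(t+h)$ is part of $\overline X_S(t)$. So let $h\ge1$ and $Y=f(X_b(t+h))$ with $f\ge0$ measurable. By Assumption 2.2, all regimes share a version $k(T,Z,H)$ of $\mathbb E^{T,Z,H}Y$ and a conditional distribution $\mu(\cdot\mid z)$ of $H$ given $Z=z$. Put

$$q(x,z)=\int k(x,z,\eta)\,\mu(d\eta\mid z).\tag{5}$$

Under a strategy $s$ we have $T\perp\!\!\!\perp H\mid Z$ by Definition 2.1, and so $\mathbb E_s^{T,Z}Y=q(T,Z)$.

Now consider $\mathbb P_\emptyset$. By (2), conditional expectation given $\overline X_V(r)$ maps functions of $\overline X_A(r+1)$ to functions of $\overline X_A(r)$. Applying this for $r=t+h-1,\dots,t$ shows that $k(T,Z,H)=k_0(T,Z,L)$ almost surely, for some measurable $k_0\ge0$. As $L$ is part of $H$, we may define $q_0$ by (5) with $k_0$ in place of $k$. Then (3) gives $\mathbb E_\emptyset^{T,Z}Y=q_0(T,Z)$.

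Under reading (a), compute $k$ from the common kernels. Then we can take $k_0=k$ identically, so $q_0=q$. Under reading (b), the law of $(T,Z,H)$ has the same null sets as $\nu_a\otimes\mathrm{law}(Z,H)$. Hence $k=k_0$ almost everywhere for this product, and Fubini's theorem gives $q=q_0$ almost everywhere for $\nu_a\otimes\mathrm{law}(Z)$. In both cases $q(T,Z)=q_0(T,Z)$ almost surely under $\mathbb P_\emptyset$.

Thus $q$ serves in all regimes, which is the asserted independence. Finally, $Z$ has the same law in all regimes, so

$$\mathbb E_sY=\mathbb E_s\,q(T,Z)=\mathbb E_\emptyset\,\mathbb E_s^Z\,q(T,Z).$$

Taking for $f$ the positive and the negative part gives (4). ∎

**Remark 3.2 (Versions)** Convention 2.3 is not needed for strategies under which the law of $\overline X_V(t)$ is absolutely continuous with respect to its observational law. For these, $k=k_0$ also holds $\mathbb P_s$-almost surely, so $q_0$ is a common version, and any observational version may be used in (4). For other strategies, such as fixing a continuous variable at a point, the version matters, just as it does in formula (1) of ED.

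## 4 GRAPHICAL CRITERIA

It remains to obtain (2) and (3) from the graph. We first recall the definitions used by ED.

### 4.1 GRAPH NOTATION

A mixed graph $G$ on $V$ has directed edges $v\to w$ and dashed edges $v\text{ --- }w$ between distinct vertices. Several edges may join the same pair. The edge $v\to w$ has a *tail* at $v$. It has no tail at $w$, and we regard a dashed edge as having no tail at either end.

A *path* is a nonempty sequence of consecutive edges. As in ED and Koster (2002), vertices and edges may repeat, and the endpoints may coincide. An intermediate occurrence of a vertex is a *collider* if neither adjacent edge has a tail there, and a *non-collider* otherwise. A path is *$m$-connecting given* $K$ if all its colliders lie in $K$ and all its non-colliders lie outside $K$. Otherwise it is *$m$-blocked given* $K$.

A path from $v$ to $w$ is

- a *back-door path* if its first edge has no tail at $v$;
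- *$J$-pointing* if $w\in J$ and its last edge has an arrowhead at $w$;
- *bi-pointing* if it has arrowheads at both ends.

The set $\mathrm{an}(b)$ consists of $b$ and all $v$ with a path $v\to\cdots\to b$.

### 4.2 GRAPHICAL TIME SERIES MODELS

**Definition 4.1 (Global Markov property)** $X$ has the *global Granger-causal Markov property* with respect to $G$ if the following hold for all disjoint $I,J,K\subseteq V$ and all $r$.

(M1) If all $J$-pointing paths from $I$ to $J$ are $m$-blocked given $J\cup K$, then
$$X_J(r+1)\perp\!\!\!\perp\overline X_I(r)\mid\overline X_{J\cup K}(r).$$

(M2) If no dashed edge joins $I$ and $J$, and all bi-pointing paths from $I$ to $J$ are $m$-blocked given $I\cup J\cup K$, then
$$X_I(r+1)\perp\!\!\!\perp X_J(r+1)\mid\overline X_{I\cup J\cup K}(r).$$

Both conclusions are trivial if $I$ or $J$ is empty.

### 4.3 BACK-DOOR CRITERION

**Lemma 4.2 (Hidden ancestors)** *Let $X$ satisfy Definition 4.1 under $\mathbb P_\emptyset$, and let all $\mathrm{an}(b)$-pointing back-door paths from $a$ to $\mathrm{an}(b)$ be $m$-blocked given $S$. Then, with $U=\mathrm{an}(b)\setminus S$, we have $T\perp\!\!\!\perp\overline X_U(t)\mid Z$ under $\mathbb P_\emptyset$.*

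**Proof:** Call a path *open* if it is a back-door path and is $m$-connecting given $S$. Let

$$D=\{a\}\cup\{v\in S:\text{ some open path from }a\text{ ends at }v\text{ without a tail}\}.$$

Every open path starting at some $d\in D$ extends backwards to an open path starting at $a$. Indeed, if $d\ne a$, prefix the path that puts $d$ in $D$; the junction is a collider in $S$. This has two consequences.

(α) *An open path from $D$ that ends in $S$ without a tail ends in $D$.* This follows from the definition of $D$.

(β) *No open path leads from $D$ to $U$.* Otherwise one leads from $a$ to some $u\in U$. As $u\neq b$, there is an edge $u\to w$ with $w\in\mathrm{an}(b)$. Appending it makes $u$ a non-collider outside $S$. The result is an open $\mathrm{an}(b)$-pointing path from $a$, contrary to the hypothesis.

A $D$-pointing path from $U$ to $D$, read backwards, is a back-door path from $D$ to $U$. By (β) it is $m$-blocked given $S$. So (M1) with $(I,J,K)=(U,D,S\setminus D)$ gives

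$$X_D(t)\perp\!\!\!\perp\overline X_U(t-1)\mid\overline X_S(t-1).\tag{6}$$

Next let $R=(S\setminus D)\cup U$. Suppose that some dashed edge or bi-pointing path from $D$ to $R$ is $m$-connecting given $S\cup U$ (a single edge always is). If it visits $U$, its segment up to the first visit is open, contradicting (β). If it avoids $U$, it is itself open and ends in $S\setminus D$ without a tail, contradicting (α). So (M2) with $(I,J,K)=(D,R,\emptyset)$ gives

$$X_D(t)\perp\!\!\!\perp X_R(t)\mid\overline X_{S\cup U}(t-1).\tag{7}$$

By rule (1), relations (6) and (7) combine to

$$X_D(t)\perp\!\!\!\perp\big(\overline X_U(t),X_{S\setminus D}(t)\big)\mid\overline X_S(t-1).$$

Use (1) once on each side to move $X_{S\setminus D}(t)$ and $X_{D\setminus\{a\}}(t)$ into the condition. The condition becomes $Z$, and the claim follows. ∎

**Theorem 4.3 (Back-door criterion; ED, Theorem 4.11)** *Let $X$ have the global Granger-causal Markov property with respect to $G$ in the observational regime, with noncausality read as in Convention 2.3. Let $a,b\in S\subseteq V$ and let Assumption 2.2 hold. If all $\mathrm{an}(b)$-pointing back-door paths from $a$ to $\mathrm{an}(b)$ are $m$-blocked given $S$, then*

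$$X_b(t+h)\perp\!\!\!\perp\sigma_a(t)\mid\overline X_S(t)\qquad\text{for all }h\in\mathbb Z,$$

*and $\mathrm{ACE}_s$ is given by (4) for every $h\ge1$ and every strategy $s$ of Definition 2.1.*

**Proof:** Let $A=\mathrm{an}(b)$. An $A$-pointing path from $V\setminus A$ ends with an edge $v\to w$ with $w\in A$, and hence $v\in A$. Since the path starts outside $A$, this occurrence of $v$ is intermediate. It is a non-collider, so the path is $m$-blocked given $A$. Thus (M1) with $(I,J,K)=(V\setminus A,A,\emptyset)$ gives (2). Lemma 4.2 gives (3), and Proposition 3.1 applies. ∎

The two examples below are not part of the proof. They explain the roles of $D$ and of Convention 2.3.

**Example 4.4** Let $G$ have the edges $a\to b$, $u\to b$ and $a\text{ --- }c$, and let $S=\{a,b,c\}$. The criterion holds, with $U=\{u\}$ and $D=\{a,c\}$. Now add the edge $u\to c$. Then $X_a(t)$ is still independent of $\overline X_u(t)$ given $\overline X_S(t-1)$. However, $Z$ also contains $X_c(t)$, and conditioning on it can create dependence. Correspondingly, the path $a\text{ --- }c\leftarrow u\to b$ violates the criterion. This is why the Markov property is applied to all of $D$ and not to $a$ alone.

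**Example 4.5** Let $V=\{a,b,w\}$ and $S=\{a,b\}$. Let the pairs $(X_a(r),X_w(r))$ be independent and uniform on $[-1,0]^2\cup[0,1]^2$, and let

$$X_b(r+1)=\mathbf 1\{X_a(r)X_w(r)<0\}+\varepsilon(r+1),$$

where $\varepsilon$ is standard Gaussian white noise independent of the pairs. Observationally the indicator vanishes. Hence $X$ is an i.i.d. sequence with a density, and $X_b$ is independent of $(X_a,X_w)$. Definition 4.1 therefore holds under $\mathbb P_\emptyset$ for the graph whose only edge is $a\text{ --- }w$. This graph has no pointing paths, so the path condition holds too.

Let $s$ draw $X_a(t)$ uniformly from $[-1,1]$, with the equation for $X_b$ unchanged. Assumption 2.2 holds, and $\overline X_S(t)$ has the same law under $\mathbb P_s$ and $\mathbb P_\emptyset$. Yet $\mathbb E_sX_b(t+1)=1/2$ while $\mathbb E_\emptyset X_b(t+1)=0$. Both conclusions of Theorem 4.3 thus fail, whichever versions are chosen. So the almost-sure reading without positivity is not enough for any proof of the criterion.

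## 5 CONCLUSION

The back-door criterion rests on two facts about the observational process. The ancestors of the response evolve autonomously, and the treatment is conditionally independent of the hidden ones among them. The first takes one application of the Markov property and accounts for all horizons. The second takes two applications, both to the step from $t-1$ to $t$. Since $f$ in the proof of Proposition 3.1 is arbitrary, the argument gives the whole post-intervention distribution of $X_b(t+h)$. It uses neither stationarity, mixing, nor the intersection property of conditional independence. We have not treated the separate front-door criterion announced by ED, or sequential interventions.
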